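# Planning for Temporally Extended Goals in Regular Temporal Logics: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goals in Pure-Past LTL (PPLTL) compile polynomially into standard planning, even in nondeterministic (FOND) domains, whereas FOND planning for LTL$_f$ goals is 2EXPTIME-complete. We determine which temporal logics behave in which way. We consider every logic on finite traces generated by the Boolean operators, *next*, *yesterday*, and finitely many connectives definable in monadic second-order logic. Goals are measured by their number of distinct subformulas. For each such logic, FOND planning is EXPTIME-complete, EXPSPACE-complete or 2EXPTIME-complete, and the case can be computed from the connectives. In the first case, goals compile polynomially into standard planning with no new actions. In the other two, monitoring a goal can require exponentially many fluents. We also show that PPLTL is maximal: adding finitely many first-order connectives to it either yields a logic that translates back into PPLTL in polynomial time, or makes FOND planning 2EXPTIME-complete.

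## 1 Introduction

Temporal logic has been used to state planning goals for some thirty years (Bacchus and Kabanza, 1998; Gerevini et al., 2009; De Giacomo and Vardi, 2013). In nondeterministic domains, the choice of logic matters. FOND planning is EXPTIME-complete for reachability goals (Rintanen, 2004) and for PPLTL goals (De Giacomo et al., 2020). It is 2EXPTIME-complete for LTL$_f$ goals (De Giacomo and Rubin, 2018), although the two logics express the same properties.

De Giacomo, Favorito and Fuggitti (2022) turned this advantage into a polynomial reduction to standard planning. They add one fluent per temporal subformula and update these fluents as a side effect of every action. They describe PPLTL as a sweet spot among goal languages, and ask how their results extend to a richer logic.

Our aim is to find the extent of this sweet spot. Which operators can be added to PPLTL without losing the reduction? Is looking into the past the only way to obtain one? Does anything lie between PPLTL and LTL$_f$?

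We answer these questions for all logics with finitely many regular, i.e., finite-state, connectives that include *next* and *yesterday*, counting shared subformulas once. Each such logic has one of three types, *easy*, *intermediate* or *hard*, and FOND planning is complete for EXPTIME, EXPSPACE or 2EXPTIME accordingly (Theorem 1). The type is determined by six decidable patterns.

The easy logics have a polynomial reduction of the above kind, for one of three reasons. Bounded lookahead, the reason behind PPLTL, is only one of them. Another permits arbitrary nesting of certain connectives that inspect the whole future. Among extensions of PPLTL, however, only the first reason survives and the intermediate type disappears. This gives the maximality result (Theorem 2).

Sections 2 and 3 introduce the logics and the planning problem. Section 4 defines the patterns and states the classification. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds and maximality. Section 8 discusses related work, and Section 9 concludes.

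## 2 Regular Temporal Logics

A *trace* is a finite nonempty sequence of propositional interpretations. A *regular connective* $C$ of arity $r$ is a regular language of words over $\{0,1\}^r$ in which exactly one position is marked. The formula $C(\psi_1,\dots,\psi_r)$ has an *argument word*, which lists the truth values of $\psi_1,\dots,\psi_r$ along the trace. The formula holds at instant $i$ iff its argument word, marked at $i$, belongs to $C$.

These are exactly the connectives definable in monadic second-order logic (MSO). We call $C$ *first-order* if it is definable in first-order logic over $<$.

For a finite set $B$ of regular connectives, the formulas of $\mathrm{TL}(B)$ are built from atoms with $\neg$, $\wedge$ and the members of $B$. A *goal* is a Boolean combination of statements $\mathsf{init}(\psi)$ and $\mathsf{final}(\psi)$, which say that $\psi$ holds at the first or the last instant. This covers the conventions of both LTL$_f$ and PPLTL. The *size* $n$ of a goal is its number of distinct subformulas. The set $B$ is fixed, and constants may depend on it.

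### 2.1 Examples of Regular Connectives

The usual operators $\mathsf X,\mathsf U,\mathsf F$ (next, until, eventually) and $\mathsf Y,\mathsf S,\mathsf O$ (yesterday, since, once) are regular. PPLTL consists of the goals $\mathsf{final}(\psi)$ of $\mathrm{TL}(\mathsf Y,\mathsf S)$. The following connectives are also regular.

- $\mathsf{Start}\,\psi$ and $\mathsf{End}\,\psi$ hold at any instant iff $\psi$ holds at the first, respectively last, instant of the trace.
- $\mathsf{Earliest}\,\psi$ and $\mathsf{Latest}\,\psi$ hold only at the earliest, respectively latest, instant at which $\psi$ holds.
- $\mathsf{Whole}_K$, for a regular language $K$, holds only at instant 0, and does so iff its argument word is in $K$. PDDL3 constraints such as *sometime-after* have this form.

## 3 Planning for TL(B) Goals

A domain is given compactly by propositional fluents, acyclic derived predicates, and actions with preconditions and conditional, possibly nondeterministic, effects. A planning problem consists of a domain, an initial state and a goal. A *strategy* is a partial function from traces to applicable actions, and an execution ends where the strategy is undefined.

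A strategy is a *strong* solution if all its executions are finite and satisfy the goal. It is a *strong-cyclic* solution if this holds with probability 1 when outcomes are drawn uniformly at random. All our results hold for both notions, and complexity is measured in the domain and goal together. For reachability goals, both problems are EXPTIME-complete (Rintanen, 2004), and are solvable in time polynomial in the explicit state graph.

**Definition 1.** A *monitor* for a goal consists of memory bits with initial values and a Boolean circuit. From the memory and the current interpretation, the circuit computes the next memory and a verdict. The verdict is true iff the trace so far satisfies the goal. A logic has *polynomial monitors* if a monitor can be computed from each goal in polynomial time.

The compilation of De Giacomo, Favorito and Fuggitti (2022) applies to any monitor. Memory bits become fluents and gates become derived predicates. Every action receives the same conditional effects, which update the memory, and the verdict becomes the reachability goal. Traces and action outcomes of the two problems correspond one to one, and hence so do solutions.

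To obtain polynomial monitors, it suffices to give an online algorithm with $\mathrm{poly}(n)$ memory and $\mathrm{poly}(n)$ time per step, since a step can be unrolled into a circuit.

**Proposition 1.** *For every finite set $B$ of regular connectives, FOND planning for $\mathrm{TL}(B)$ is EXPTIME-hard and in 2EXPTIME.*

*Proof.* Reachability goals are a special case. For the upper bound, a nondeterministic automaton guesses the truth values of all subformulas. It checks each application of a connective with a fixed finite automaton, which exists because correctness of the guess is MSO-definable. This takes $2^{O(n)}$ states. We determinize and solve the product with the domain. ∎

## 4 Theoretical Bases to Classify Temporal Logics

Let $r$ be the largest arity in $B$, and let connectives ignore surplus arguments. Put $\Sigma=\{0,1\}^r$ and $\Gamma=\{0,1\}^B$. A word over $\Sigma$ without marks is *plain*. We write $\dot u$ for a word with one mark, and $u$ for the same word with the mark erased. The value $[\dot u]\in\Gamma$ records which connectives contain $\dot u$. We call it the *output* of $u$ at the marked position.

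### 4.1 Blocks, Endings and States

Fix a congruence $\approx$ of finite index on possibly marked words such that congruent words:

- have the same number of marks, counted up to 2;
- have the same output if they have one mark;
- remain congruent when their marks are erased.

The syntactic congruences of the connectives, together with the mark count, give the first two properties. Also comparing the erased words gives the third. A plain word $e$ is *idempotent* if $ee\approx e$.

Let $Z_i$ be the set of classes of words of length $i$. Since $Z_iZ_{i'}=Z_{i+i'}$ and there are finitely many such sets, some $\ell\ge1$ satisfies $Z_\ell=Z_{2\ell}=Z_{3\ell}=\cdots$. A *block* is a word of length $\ell$.

We treat each *residue* $j\in\{0,\dots,\ell-1\}$ of the trace length modulo $\ell$ separately. An *ending* is a word of length $\ell+j$. A sufficiently long word or trace of residue $j$ is cut into blocks followed by an ending, and a *factor* always means a sequence of consecutive whole blocks. By the choice of $\ell$, every nonempty factor is congruent to a block, and every factor followed by an ending is congruent to an ending.

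We use Ramsey's theorem as follows. Place cuts between blocks, and colour the pairs of cuts with a fixed finite palette, so that the colour determines the class of the plain factor between them. Among sufficiently many cuts there are four whose pairs all have one colour. The corresponding class is idempotent. In particular, there is a constant $d\ge1$ such that **any $d$ consecutive plain blocks contain a nonempty idempotent factor**.

Consider nonempty sequences of blocks $u,v$ with the same number of marks, zero or one. Write $u\sim v$ if $[u\rho]=[v\rho]$ for every ending $\rho$ that brings the number of marks to one. This relation is coarser than $\approx$ and is preserved by appending blocks. Its classes, with one extra element for the empty word, form a finite set $Q$ of *states*, on which plain blocks act.

### 4.2 Six Patterns

In the next definition, $\rho,\rho'$ are endings and all other words are blocks. The blocks $e,e',z$ are idempotent. Undotted words are plain unless stated otherwise.

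**Definition 2.** Residue $j$ has one of the following patterns if its condition holds for some choice of the parameters.

- **Foresight:** $[\dot\lambda\,e\,\rho]\ne[\dot\lambda\,e\,\rho']$.
- **Sensing:** $[\lambda\,e\,w\,e\,\rho]\ne[\lambda\,e\,\rho]$, where the single mark lies in $\lambda$ or in $\rho$.
- **Broadcast:** $[\lambda\,e\,\dot e\,e\,\rho]\ne[\lambda'\,e\,\dot e\,e\,\rho']$.
- **Pointer:** $g\,e\,c\,e'g'\approx z$ and $[\lambda\,z\,g\,e\,\dot c\,e'g'\,z\,\rho]\ne[\lambda\,z\,\alpha\,e\,\dot c\,e'\alpha'\,z\,\rho]$.
- **Anchor:** $we\approx z$ and $[\lambda\,z\,\dot w\,e\,\rho]\ne[\lambda\,z\,\dot w\,e\,z\,\rho]$.
- **Latch:** there are states $q_0\ne q_1$ with $q_0w=q_0$, $q_1w=q_1$, $q_0w_1=q_1$ and $q_1w_0=q_0$.

Idempotents can be repeated at will, so the patterns describe influence over unbounded distances. Foresight carries a bit from the end of the trace to its start. Sensing detects, from one end, a change anywhere in the middle. A broadcast copies a bit to many positions. A pointer carries a bit from the boundary of a segment to its interior. An anchor singles out the most recent of many occurrences, and a latch stores a bit that can be overwritten.

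Since factors can be compressed, a pattern may also be witnessed by longer factors and endings. A plain factor next to an idempotent may even be empty, as it can be replaced by that idempotent.

**Definition 3.** A residue is *easy* if it lacks foresight, or lacks sensing, or lacks both broadcast and pointer. A residue that is not easy is *hard* if it has an anchor, or has both a broadcast and a latch. Otherwise it is *intermediate*. The *type* of $B$ is the largest type of its residues, in the order easy < intermediate < hard.

**Theorem 1 (Trichotomy).** *Let $B$ be a finite set of regular connectives containing $\mathsf X$ and $\mathsf Y$, with goals measured by distinct subformulas. The type of $B$ is computable from automata for its connectives. Moreover:*

1. *If $B$ is easy, $\mathrm{TL}(B)$ has polynomial monitors and FOND planning is EXPTIME-complete.*
2. *If $B$ is intermediate, FOND planning is EXPSPACE-complete.*
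3. *If $B$ is hard, FOND planning is 2EXPTIME-complete.*

*In cases 2 and 3, there is a family of goals of size $n$ whose monitors need $2^{n^{\Omega(1)}}$ memory bits.*

The following examples can be read off Definition 2. Note that $\mathsf O$ and $\mathsf{Latest}$ are easy separately and hard together.

| Connectives besides $\mathsf X,\mathsf Y$ | Type | Deciding feature |
|---|---|---|
| $\mathsf S$, or any regular past connectives | easy | no foresight |
| $\mathsf{Start},\mathsf{End}$ | easy | no sensing |
| $\mathsf{Earliest},\mathsf{Latest},\mathsf{Whole}_K$ | easy | no broadcast, no pointer |
| $\mathsf O,\mathsf{End}$ | intermediate | no anchor, no latch |
| $\mathsf S,\mathsf{End}$ | hard | broadcast and latch |
| $\mathsf F$ or $\mathsf U$ | hard | anchor |
| $\mathsf O,\mathsf{Latest}$ | hard | anchor |

## 5 Handling Easy Logics in PDDL

For each easy residue we build a monitor that is correct on traces of that residue. The $\ell$ monitors run in parallel, and a counter modulo $\ell$ selects the verdict. Each monitor processes one block per *step*, and holds back enough letters that the ending is still unprocessed when a verdict is due. Traces below a polynomial length can be stored and evaluated directly.

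**Lemma 1.** *A residue without foresight has polynomial monitors.*

*Proof.* Mark a position in block $x$. The blocks $x+1,\dots,x+d$ contain an idempotent $e$, so the marked word has the form $\dot\lambda e\rho$. Its output does not depend on $\rho$. Hence the outputs in block $x$ are determined by blocks $0,\dots,x+d$.

Give each subformula $C(\psi_1,\dots,\psi_r)$ a *unit*. The unit stores the last $d$ blocks of its argument word and the state of the plain prefix before them. On receiving block $x+d$, it emits the outputs for block $x$. Connect the units as in the goal, evaluating Boolean operators pointwise. A subformula of depth $h$ runs $hd$ blocks behind the trace, and queues of at most $nd$ blocks align its arguments. Values at instant 0 are recorded when emitted.

When a verdict is due, values are missing only on the last $nd$ blocks and the ending. We compute them bottom-up from the stored states and blocks. We call this *flushing*. ∎

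**Lemma 2.** *A residue without sensing has polynomial monitors.*

*Proof.* For plain factors, write $u\equiv v$ if $[\lambda u\rho]=[\lambda v\rho]$ whenever the single mark lies in $\lambda$ or $\rho$. This is a congruence, and absence of sensing says that $ewe\equiv e$. For idempotents $e,e'$ and any plain $w$, therefore,
$$e\,w\,e'\;\equiv\;e\,w\,e'e\,e'\;\equiv\;e\,e'.$$

Let $m>d$. Suppose that two argument words with more than $2m$ blocks agree on their first $m$ blocks, their last $m$ blocks and their ending. Choose $e$ among the last $d$ of the first $m$ blocks, and $e'$ among the first $d$ of the last $m$ blocks. The words differ only between $e$ and $e'$. So their outputs agree on the first $m-d$ blocks, the last $m-d$ blocks and the ending.

By induction on depth, the verdict depends only on the first and last $(n+1)d$ blocks of the trace and its ending. The monitor stores these, replaces the rest by one arbitrary block, and evaluates the goal directly. ∎

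The third case allows both foresight and sensing. Here we show that the connectives act locally except at a few positions, which can be located online.

**Lemma 3.** *A residue with neither broadcast nor pointer has polynomial monitors.*

*Proof.* The *window* of block $x$ consists of blocks $x-d,\dots,x+d$, if they all exist. An idempotent $z$ *hosts* a window $W$ if $z\approx gWg'$ for some plain factors $g,g'$.

*Claim 1. Let $\dot W$ be marked in its central block. Then $[\lambda z\alpha\dot W\alpha'z\rho]$ is the same for all hosts $z$ of $W$ and all plain $\lambda,\alpha,\alpha',\rho$.*

The window contains an idempotent on each side of its centre. Absence of pointers therefore lets us replace $\alpha,\alpha'$ by $g,g'$. The value becomes $[\lambda z\dot z z\rho]$ with $\dot z=g\dot Wg'$. By absence of broadcasts, it does not depend on $\lambda$ or $\rho$. Finally, for two hosts $z,\tilde z$, the word $\lambda z\tilde z\dot W\tilde zz\rho$ has the required form for both. This proves the claim.

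Call this value $\delta(\dot W)$. The *local output* at a position is $\delta$ of its marked window, or zero if there is no window or no host.

Say that block $x$ is *$k$-covered* if it has a window $W$, and some host of $W$ is congruent to $k+1$ disjoint factors before the window and to $k+1$ disjoint factors after it. Changing $k$ blocks leaves one such factor intact on each side. Claim 1 thus gives:

> (∗) If $x$ is $k$-covered, its outputs equal its local outputs, and remain so after any change to the ending and to at most $k$ blocks outside its window.

*Claim 2. In every word, $O(k+1)$ blocks are not $k$-covered.*

At most $2d$ blocks lack a window. Fix one of the constantly many windows $W$. From the uncovered blocks with window $W$, select at least a $1/(2d+1)$ fraction with disjoint windows, and cut at the start of these windows. Split the cuts into consecutive groups of a constant size large enough for Ramsey's theorem. Each full group yields an idempotent factor that begins with a selected window, and so hosts $W$. These factors are disjoint. If $2k+3$ of them were congruent, the block whose window begins the middle one would be $k$-covered. So there are $O(k+1)$ groups, which proves the claim.

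Now define the *default values* of all subformulas by evaluating the goal with local outputs in place of outputs. Call a block *deviant* if the true and default values of some subformula differ there.

Suppose that the true and default values of an application of a connective differ in block $x$. By (∗), either $x$ is not 0-covered in the true argument word, or an argument deviates within distance $d$ of $x$. By Claim 2, the first alternative concerns $O(n)$ blocks in total. By induction on depth, all deviant blocks lie within distance $nd$ of these. So we can fix $k=O(n^2)$ that bounds the number of deviant blocks on every trace.

With this $k$, call a block *critical* if it is not $k$-covered in some *default* argument word. There are $O(n^3)$ critical blocks. Apply (∗) again, now passing from a default argument word to the true one. A deviation at $x$ requires that $x$ be critical, or that an argument deviate within distance $d$. Hence **every deviant block lies within distance $nd$ of a critical block**.

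The monitor computes the default values online. They are settled on all but the last $nd$ blocks. It treats a block as critical unless the block is $k$-covered, in every default argument word, within the settled prefix. This gives a superset of the critical blocks, still of size $O(n^3)$ by Claim 2, and a block that leaves this set never returns.

To detect coverage, the monitor keeps, for each block of this set, each argument word and each idempotent class, the numbers of disjoint factors of that class before and after the window, capped at $k+1$. These numbers are computed greedily by a finite automaton that restarts whenever such a factor is completed.

The monitor stores the ending, and the trace and default values within distance $nd$ of the blocks it treats as critical. For each gap between stored parts, it keeps only the $\approx$-class of each default argument word. Blocks no longer needed are absorbed into the gaps by multiplying classes. All this takes polynomial space and time.

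For a verdict, it computes the true values bottom-up on the stored positions, which include the first and last instants. True and default values coincide on the gaps. So the class of a true argument word marked at a stored position is a product of known classes, and it determines the output. ∎

## 6 Handling Intermediate Logics

For intermediate logics the automata are doubly exponential, but each run explores only a small part of them.

Call a family of deterministic automata, one per goal, *shallow* if states have length $2^{\mathrm{poly}(n)}$, the initial state, transitions and verdicts are computable in time $2^{\mathrm{poly}(n)}$, and every run visits at most $2^{\mathrm{poly}(n)}$ distinct states. Polynomial monitors are shallow, and so are products of constantly many shallow families.

Let $i$ be a position in block $x$ of an argument word, and consider the prefix ending with block $x+d$. Call $i$ a *leader* if marking this prefix at $i$ gives a different state from marking it at any earlier position. By induction on $i$, marking it at $i$ always gives the same state as marking it at some leader $i'\le i$. The outputs at $i$ and $i'$ then agree on every continuation.

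**Lemma 4.** *If a residue has no anchor, the number of leaders in a word is bounded by a constant $N$.*

*Proof.* Otherwise, choose many leaders whose blocks are more than $d$ apart. For each, choose an idempotent factor among the next $d$ blocks, and cut just after it. The factor between the cuts of leaders $i<i'$, marked at $i'$, has the form $\dot we$, where $e$ is the idempotent chosen for $i'$. Colour the pair by the classes of $\dot w$ and $e$.

Ramsey's theorem gives leaders $i_1<i_2<i_3<i_4$ whose pairs have one colour, and $z=we$ is idempotent. The prefix up to the fourth cut is congruent to $\lambda z\dot we$ when marked at $i_4$, and to $\lambda z\dot wez$ when marked at $i_3$. Without an anchor these words have the same state. So $i_4$ is not a leader, a contradiction. ∎

**Lemma 5.** *A residue that has no anchor, and lacks either a latch or a broadcast, has shallow automata.*

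*Proof.* Give each unit of Lemma 1 an *advice* $(a_1,\dots,a_N)\in\Gamma^N$, which guesses the outputs at its leaders. The unit additionally stores the state of the current prefix marked at each leader found so far.

On receiving block $x+d$, the unit goes through the positions $i$ of block $x$. It computes the state of the prefix marked at $i$, and registers $i$ as a leader if no earlier leader has that state. It then emits the advice of the first leader with that state.

The advice is *viable* if some ending gives every leader found so far its advised output. This depends only on the stored states. If the advice is viable through $\rho$, everything emitted so far is the correct output for the received blocks followed by $\rho$.

A *copy* is the whole network with one advice for each unit. Our automaton runs all $2^{O(n)}$ copies, and discards a copy when one of its advices ceases to be viable. For a verdict, it flushes each remaining copy and checks bottom-up that all leaders have their advised outputs. By induction on depth, a copy that passes has computed the true values. The copy with the true advice is never discarded and passes. So the automaton is correct.

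It remains to count the states on a run. We divide the run into $2^{O(n)}$ *stretches* and show that each contains $2^{\mathrm{poly}(n)}$ distinct states. We start a new stretch at each of the first $nd+1$ steps, and whenever a copy is discarded or finds a leader. Further divisions depend on the case.

*No latch.* Suppose that two states in one strongly connected component of $Q$ read the same $|Q|^2$ plain blocks without leaving it. Then they end in the same state. Otherwise some pair of distinct states would repeat. These would have a common loop and be mutually reachable, which is a latch.

Also start a new stretch whenever a stored state changes component. This happens $O(n)$ times per copy. Within a stretch, after constantly many steps, the contents and emissions of a unit are a fixed function of its last $|Q|^2+d+1$ input blocks. By induction on depth, after $O(n^2)$ steps the entire state is a fixed function of the last $O(n^2)$ letters of the trace. Only the atoms of the goal matter, so there are $2^{\mathrm{poly}(n)}$ possibilities.

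*No broadcast.* First, changing one block or the ending of a word changes at most a constant number $K$ of outputs. Otherwise, many blocks on one side of the change would contain a changed output. Cut at the start of these blocks. Colour each pair of cuts by the class of the factor between them, marked at a changed output in its first block. Four cuts of one colour give a common factor $e\dot ee$ with different outputs in two contexts, which is a broadcast.

Consider two copies that have not been discarded. If the inputs of corresponding units have differed in $m$ blocks, viability shows that their emissions have differed in at most $K(m+1)$ blocks. By induction on depth, the two copies have differed in $2^{O(n)}$ blocks altogether.

We may therefore also start a new stretch whenever two remaining copies emit different blocks for some subformula. After $O(n)$ steps of a stretch, all remaining copies hold the same queued and buffered blocks. From then on, the entire state is determined by its value at that moment, the current common blocks, and two $\approx$-classes per unit. These are the classes of the factors read since that moment by the unit's plain state and by its leader states. Again there are $2^{\mathrm{poly}(n)}$ possibilities. ∎

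**Lemma 6.** *If a logic has shallow automata, FOND planning for it is in EXPSPACE.*

*Proof.* Consider the reachable part of the product of the domain and the automaton. Each path visits at most exponentially many distinct vertices. Hence each strongly connected component has exponential size, and each chain of components has exponential length. Vertices have exponential length, so reachability is decidable in exponential space by Savitch's theorem.

To decide whether a vertex is winning, list its component. Recursively decide each successor outside the component. Then solve the explicit problem on the component, treating accepting vertices and winning exits as goals, and losing exits as dead ends. This is correct for both notions of solution, because no path returns from an exit. The recursion depth and the space per call are exponential. ∎

## 7 Lower Bounds

### 7.1 Delay Lines

Let $L=2^b$ with $b\ge1$. A *history* is a sequence of bit pairs $(c_0,v_0),\dots,(c_{k-1},v_{k-1})$. It is *honest* if $c_i=v_{i-L}$ for all $i<k$, where $v_i=0$ for $i<0$.

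An *encoder* is a deterministic machine with $\mathrm{poly}(b)$ memory and time per letter. It writes a header, and then turns each incoming pair into a fixed number of letters of a trace. When told to stop after $k\ge L$ pairs, it appends a final piece.

**Definition 4.** A logic has *delay lines* if an encoder and a goal $\theta$ can be computed in time $\mathrm{poly}(b)$ such that, for every honest history of length $k\ge L$, the completed trace satisfies $\theta$ iff $v_{k-L}=1$. It has *bounded delay lines* if this holds for $L\le k<L^2$.

**Lemma 7.** *Delay lines make FOND planning 2EXPTIME-hard. Bounded delay lines make it EXPSPACE-hard, and force monitors for $\theta$ to have $2^b-\mathrm{poly}(b)$ memory bits.*

*Proof.* Alternating exponential space equals 2EXPTIME, and alternating exponential time equals EXPSPACE (Chandra et al., 1981). So consider an alternating machine of size $\mathrm{poly}(b)$, with its input built in and an initially zero binary tape of $L$ cells. We may assume that all its computations halt, and in the bounded case that they take fewer than $L$ transitions.

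The domain stores the control state, the head position, the counter $k\bmod L$ and the memory of the encoder, whose letters appear as fluents. To produce pair $k$, the agent chooses $c_k$ as its claim about cell $k\bmod L$. For $k<L$ the claim must be 0. For $k\ge L$, the action has an extra nondeterministic outcome, the *challenge*. It stores $c_k$ in a fluent $\mathit{claim}$, lets the encoder complete the trace, and ends in a terminal state labelled $\mathit{stopped}$.

If there is no challenge and the head is elsewhere, then $v_k=c_k$. If the head is on this cell, the machine makes a transition on symbol $c_k$, and $v_k$ is the symbol written. Existential choices are part of the agent's action, and universal choices are nondeterministic outcomes. Halting states are terminal. The goal is
$$\mathsf{final}(\mathit{accept})\ \vee\ \bigl(\mathsf{final}(\mathit{stopped})\wedge(\mathsf{final}(\mathit{claim})\leftrightarrow\theta)\bigr).$$

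If the machine accepts, honest claims and winning choices form a strong solution. Conversely, a strong-cyclic solution never makes a false claim. A first false claim would be challenged with positive probability, and the goal would fail. The unchallenged executions are therefore computations of the machine, and all of them must accept.

For the memory bound, take two different honest histories of length $L$, and let $i$ be the first index where their bits $v_i$ differ. They have a common honest continuation of $i$ pairs, after which stopping yields different verdicts. So the monitor and the encoder together have at least $2^L$ configurations. ∎

### 7.2 Building Delay Lines from Patterns

**Lemma 8.** *Let $\mathsf X,\mathsf Y\in B$. If some residue is not easy, $\mathrm{TL}(B)$ has bounded delay lines. If some residue is hard, it has delay lines.*

*Proof.* Fix such a residue. It has foresight, sensing, and a broadcast or a pointer. Our traces consist of three header blocks, a *body*, three trailer blocks and an ending. The encoder labels positions by atoms giving their offsets, addresses and roles in the layouts below.

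A *flag* is a formula that is constant on each block and false on the ending. A *track* is an $r$-tuple of formulas, and spells a word over $\Sigma$. Each of the following operations takes constantly many new subformulas:

- combine flags by Boolean operators, or shift them by one block with $\mathsf X^\ell$ or $\mathsf Y^\ell$;
- form a track that spells a word written by the encoder, with a fixed block substituted wherever a given flag holds;
- *probe* a track: flag those blocks of a given flagged set in which the output at a fixed offset has a fixed value;
- test, as a goal, the output at a fixed position of the first block or of the ending.

The last two apply the connectives to the track and move the result with $\mathsf X$ and $\mathsf Y$. The patterns give four gadgets, each with its own parameters.

*Sensing.* Suppose that a flag holds on at most one block, which is in the body. Form the track $\lambda e\cdots e\rho$ with $w$ substituted on the flagged block. Its output at the mark tells whether such a block exists.

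*Foresight.* The encoder writes $\lambda e\cdots e$ and, upon stopping, appends $\rho$ or $\rho'$ according to a bit $y$. Probing gives a flag with value $y$ on block 0.

*Broadcast.* Use that flag to select $\lambda$ or $\lambda'$ as the first block of a new track. The encoder writes $e\cdots e$ and the matching ending. Probing gives a flag with value $y$ on the whole body.

*Anchor.* Suppose that a flag holds on pairwise nonadjacent body blocks. Form the track $\lambda ze\cdots e$ with $w$ substituted on these blocks. The encoder switches the gadget *on* by appending $\rho$, or *off* by appending an ending congruent to $z\rho$. Note that $ze\approx z$. Every occurrence of $w$ has output $[\lambda z\dot wez\rho]$, except that the last one has output $[\lambda z\dot we\rho]$ when the gadget is on. Probing thus selects the last flagged block if the gadget is on, and nothing otherwise.

**Case 1: there is a broadcast.** Pair $i$ occupies one block, labelled with $c_i$, $v_i$ and an address. Upon stopping, the encoder broadcasts the bits of an address $y$. A flag $M$ then marks the body blocks whose address is $y$.

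For a bounded delay line, pair $i$ has the $2b$-bit address $i$, and $y=k-L$. We apply sensing to $M\wedge v$.

If the residue is hard, pair $i$ has address $i\bmod L$, and $y=k\bmod L$. The last block flagged by $M$ is then that of pair $k-L$. If there is an anchor, we select this block, conjoin with $v$, and apply sensing.

Otherwise there is a latch. Form a track whose first block represents $q_0$ and whose ending distinguishes $q_0$ from $q_1$. It has $w_{v_i}$ on the blocks flagged by $M$ with $c_i\ne v_i$, and $w$ on all other blocks. By honesty, the state is $q_{c_i}$ before each flagged block $i$ and $q_{v_i}$ after it. So the state before the ending is $q_{v_{k-L}}$. The mark lies in the first block or the ending, and $\theta$ tests the output there.

**Case 2: there is a pointer and no broadcast.** We use binary search. Each pair occupies four blocks, the first labelled with $v_i$. The body is divided into *tables* of $2^m$ pairs. We take $m=2b$ for a bounded delay line, and $m=b$ if the residue is hard, in which case it has an anchor. Upon stopping, the encoder fills the table containing index $k$ with dummy pairs.

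Let $y_1\cdots y_m$ be the index of pair $k-L$ within its table, most significant bit first, and put $y_0=1$. At level $h$, each table is split into $2^h$ equal *segments*. The *target* is the segment containing pair $k-L$. At each level we construct flags $\mathit{lft}_p,\mathit{rgt}_p$, for $0\le p\le m$, with this invariant:

> If $y_p=1$, then $\mathit{lft}_p$ holds exactly on the first block of the target, and $\mathit{rgt}_p$ exactly on the block after the target. If $y_p=0$, both are false everywhere.

Consider level 0. In the bounded case there is one table. We obtain $\mathit{lft}_p$ by foresight and a shift, and the encoder writes $\mathit{rgt}_p$ on the first trailer block.

In the hard case the target is the second-last table. Let $\mathit{lft}_p$ be the disjunction of two anchor gadgets, one on the first blocks of even tables and one on those of odd tables. If $y_p=1$, the encoder switches on the gadget of the target's parity, and otherwise neither. We obtain $\mathit{rgt}_p$ in the same way with the opposite parity.

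To pass from level $h<m$ to the next, the encoder writes a word with header $\lambda zz$, trailer $zzz$ and ending $\rho$. It lays out every segment, which has at least eight blocks, as
$$z\;g\;e\cdots e\;c\;e'\cdots e'\;g',$$
with $c$ the first block of the second half. For each $p$, form a track by replacing $g$ with $\alpha$ just after $\mathit{lft}_p$, and $g'$ with $\alpha'$ just before $\mathit{rgt}_p$.

Unmodified segments are congruent to $z$. So in a modified segment, the output at $\dot c$ is the right-hand value of the pointer pattern. In an unmodified segment it has the form $[\lambda'z\dot zz\rho']$ with $\dot z=ge\dot ce'g'$. As there is no broadcast, this equals the left-hand value. Probing the blocks $c$ therefore gives a flag $\mathit{mid}_p$ that holds exactly at the middle of the target if $y_p=1$, and nowhere otherwise. The flags of the next level are
$$\mathit{lft}'_p=(\mathit{lft}_p\wedge\neg\mathit{lft}_{h+1})\vee(\mathit{mid}_p\wedge\mathit{mid}_{h+1}),$$
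$$\mathit{rgt}'_p=(\mathit{mid}_p\wedge\neg\mathit{mid}_{h+1})\vee(\mathit{rgt}_p\wedge\mathit{rgt}_{h+1}).$$
They select the left half if $y_{h+1}=0$ and the right half otherwise, so the invariant is preserved.

At level $m$, the flag $\mathit{lft}_0$ holds exactly on the first block of pair $k-L$. We apply sensing to $\mathit{lft}_0\wedge v$. The goal has $O(b^2)$ distinct subformulas. ∎

*Proof of Theorem 1.* The congruence, the number $\ell$ and the set $Q$ are computable, and each pattern ranges over finitely many parameters. So the type is computable.

Case 1 follows from Lemmas 1–3, the compilation of Section 3 and Proposition 1. In case 2, each residue is easy or satisfies the hypothesis of Lemma 5. The logic therefore has shallow automata, and Lemma 6 applies. Proposition 1 gives the upper bound in case 3. Lemmas 7 and 8 give the remaining lower bounds. ∎

### 7.3 Maximality of PPLTL

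Say that $B$ has *bounded lookahead* if, for some constant $D$, the truth of each connective at instant $i$ depends only on its arguments up to instant $i+D$ and on the length of the trace. The next result does not assume $\mathsf X\in B$.

**Theorem 2 (Maximality).** *Let $B$ be a finite set of regular connectives containing $\mathsf Y$ and $\mathsf S$, and consider goals $\mathsf{final}(\psi)$.*

1. *If $B$ has bounded lookahead, these goals have polynomial monitors. If its connectives are moreover first-order, the goals translate in polynomial time into PPLTL with shared subformulas.*
2. *Otherwise FOND planning is 2EXPTIME-complete, even for formulas written without sharing.*

*Proof.* Repeating $e$ in a foresight pattern violates bounded lookahead. Conversely, the first paragraph of the proof of Lemma 1 gives bounded lookahead if no residue has foresight. In that case Lemma 1 also supplies the monitors.

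Suppose that some residue has foresight, witnessed by a connective $C$. Use the layout of Case 1 of Lemma 8 with addresses modulo $L$. Let $t_p$ be the foresight track for bit $p$ of $k\bmod L$, and let the atom $\mu$ hold only at the marked position of block 0. With the endings suitably ordered, $y_p=\mathsf O(\mu\wedge C(t_p))$ equals this bit throughout the body. For address atoms $a_p$, put
$$M=\mathit{body}\wedge\bigwedge_p(a_p\leftrightarrow y_p),\qquad \theta=\mathsf{final}\bigl(\neg M\;\mathsf S\;(M\wedge v)\bigr).$$
This is a delay line of polynomial length without sharing. Lemma 7 and Proposition 1 give item 2.

Finally, suppose that $B$ is first-order and no residue has foresight. The outputs in block $x$ depend only on blocks $0,\dots,x+d$ and the residue. Extend these blocks by $t$ copies of one letter. First-order languages are aperiodic, so the outputs are the same for all large $t$, and hence do not depend on the residue. So for a suitable $D$, the truth of a connective at $i$ is unchanged when the word is truncated after position $i+D$.

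PPLTL defines all first-order properties of finite traces (see De Giacomo et al., 2020). Let $\kappa_m$ be a PPLTL formula saying that $C$ holds $m$ positions before the end. Then
$$C\ \equiv\ \mathsf X^D\kappa_D\ \vee\ \bigvee_{m<D}\mathsf X^m(\neg\mathsf X\,\mathit{true}\wedge\kappa_m).$$
Substitution translates the goal into $\mathrm{TL}(\mathsf X,\mathsf Y,\mathsf S)$ with linear growth.

To remove $\mathsf X$, we define PPLTL formulas $\psi^m$ that hold at $t$ iff $t\ge m$ and $\psi$ holds at $t-m$ in the prefix ending at $t$. Let $h$ be the nesting depth of $\mathsf X$ in $\psi$. For $m>h$, put $\psi^m=\mathsf Y\psi^{m-1}$. For $m\le h$, use:

- $p^0=p$, $\ (\alpha\wedge\beta)^m=\alpha^m\wedge\beta^m$, and $(\neg\alpha)^m=\mathsf Y^m\mathit{true}\wedge\neg\alpha^m$;
- $(\mathsf Y\alpha)^m=\alpha^{m+1}$;
- $(\mathsf X\alpha)^0=\mathit{false}$, and $(\mathsf X\alpha)^m=\mathsf Y^m\mathit{true}\wedge\alpha^{m-1}$ for $m>0$;
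- $(\alpha\,\mathsf S\,\beta)^m=\beta^m\vee(\alpha^m\wedge(\alpha\,\mathsf S\,\beta)^{m+1})$ for $m<h$, and $(\alpha\,\mathsf S\,\beta)^h=\alpha^h\,\mathsf S\,\beta^h$.

These clauses are correct because the truth of $\psi$ at $i$ depends only on the prefix ending at $i+h$. They create quadratically many subformulas, and $\mathsf{final}(\psi^0)$ is the required goal. ∎

Since EXPTIME ≠ 2EXPTIME, item 2 excludes every polynomial reduction to standard FOND planning, including those with auxiliary actions.

## 8 Discussion

De Giacomo, Favorito and Fuggitti (2022) and Bonassi et al. (2023) give the compilation for PPLTL, and Section 3 uses their encoding. Similar monitors appear in Havelund and Roşu (2002). Lemma 1 combines this technique with the known idea of trading bounded lookahead for delay (Maler et al., 2007; Cimatti et al., 2020). Lemmas 2 and 3 show that polynomial compilations also exist where no delay suffices.

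Alur and La Torre (2004), Marcinkowski and Truderung (2002) and Alur et al. (2003) determine the complexity of infinite games for particular fragments of LTL, some of them EXPSPACE-complete. The idea behind Lemma 6, that short simple paths save space, is due to Alur and La Torre. Bauland et al. (2009) classify satisfiability for subsets of the standard temporal operators. These works range over fixed lists of temporal operators, while Theorem 1 allows arbitrary regular ones. Fragments that restrict negation or nesting lie outside our framework.

Wolper (1983) introduced regular connectives. Gastin and Kuske (2003) proved that satisfiability and model checking are in PSPACE for every temporal logic with finitely many MSO-definable connectives. Theorem 1 shows how this family splits once the environment is adversarial.

Artale et al. (2023) show that PPLTL and LTL$_f$ can each be exponentially more succinct than the other. By Theorem 2, finitely many first-order connectives cannot make PPLTL superpolynomially more succinct, in distinct subformulas, without incurring the full planning cost of LTL$_f$.

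Several of our tools are classical. Blocks come from the stable semigroups of Barrington et al. (1992). The alternative between sensing and dependence on the two ends parallels the analysis of regular languages by Aaronson et al. (2019). Revealing an address only at the end of a word is the device behind the doubly exponential automata bounds of Chandra et al. (1981) and Kupferman and Vardi (2005).

## 9 Conclusion

We have classified FOND planning for all temporal logics with finitely many regular connectives that include *next* and *yesterday*, with shared subformulas counted once. Three complexities occur, and a decidable test says when goals have polynomial monitors. PPLTL is maximal among first-order logics with this property, up to polynomial translation.

The lower bounds of Theorem 1 use $\mathsf X$ and $\mathsf Y$ to align positions, and the binary search uses sharing. We leave open whether the trichotomy survives without these assumptions. We also leave open the case of infinite families of connectives, such as regular expressions given as part of the goal.
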